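# Asynchronous Parallel Algorithms with Shared Variables and Coupled Nonconvex Constraints: Feasibility and Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze an asynchronous successive convex approximation method with a fixed stepsize for composite nonconvex problems with nonconvex constraints. Cannelli, Facchinei, Kungurtsev and Scutari bounded its complexity under four restrictions: each constraint involves one block, each block belongs to one core, the best-response map is Lipschitz, and the probabilities of the possible index–delay pairs are bounded away from zero. We remove the last two at no cost. We remove the first two for constraints with Lipschitz gradients, by writing updates as increments and adding a quadratic term to the constraint surrogates. Every iterate remains exactly feasible, although cores use outdated constraint values and act concurrently on the same variables. The expected squared stationarity measure reaches $\epsilon$ within $O((\delta+1)/(p_{\min}\epsilon))$ iterations, where $\delta$ bounds the delays and $p_{\min}$ is the least selection probability. No constraint qualification is needed. For this method the bound is tight, and the feasibility threshold $\delta^\delta/(\delta+1)^{\delta+1}$ on the stepsize is exact.

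## 1 Introduction

Asynchronous methods let the cores of a parallel machine work on a large problem without waiting for one another. The price is outdated information. An outdated gradient perturbs a descent direction, and this effect is well understood. An outdated constraint value is more harmful: several cores may spend the same slack, and their individually feasible steps may add up to an infeasible one. This paper gives a complexity theory that covers such interactions.

The problem is

$$
\min_{x=(x_1,\dots,x_N)}\ F(x)\triangleq f(x)+G(x)\quad\text{subject to}\quad x\in\mathcal K\triangleq\{x\in\mathcal X:\ c_j(x)\le0\ \text{for all } j\},\tag{1}
$$

where $G(x)=\sum_i g_i(x_i)$, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ and $\mathcal X_i\subseteq\mathbb R^{n_i}$. There are finitely many constraints, and $c_j$ is a function of the blocks in a set $I_j\subseteq\mathcal N\triangleq\{1,\dots,N\}$. We call $c_j$ *local* if $|I_j|=1$ and *coupling* otherwise. The number of coupling constraints is $m\ge0$.

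An update modifies the blocks of a *working set* taken from a family $\mathcal S$ of subsets of $\mathcal N$. A subscript $S$ selects the blocks in $S$, and all norms are Euclidean.

**Assumption A.**

- **(A1)** Each $\mathcal X_i$ is closed and convex, and $g_i$ is convex and continuous on it.
- **(A2)** The functions $f$ and $c_j$ are $C^1$ on a neighborhood of $\mathcal X$.
- **(A3)** $\|\nabla_Sf(x)-\nabla_Sf(y)\|\le L_f\|x-y\|$ for all $x,y\in\mathcal X$ and $S\in\mathcal S$.
- **(A4)** A point $x^0\in\mathcal K$ is given, and $F^*\triangleq\inf_{\mathcal K}F>-\infty$.

Our starting point is Theorem 1 of Cannelli et al. [1]. It treats $m=0$, with the blocks partitioned among the cores in order to keep the iterates feasible. It also requires a Lipschitz best-response map and a lower bound $\Delta$ on the probability of each possible index–delay pair. Its iteration bound is at least of order $N^2(1+\delta^2)/(p_{\min}\epsilon)$. We obtain $O((\delta+1)/(p_{\min}\epsilon))$ without these two requirements. Our main contribution is that this bound, together with exact feasibility, continues to hold without the partition and with nonconvex coupling constraints.

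The journal version [2] of that work weakens the probabilistic assumptions and improves the bounds. It still requires local constraints and a delay-free read of the block being updated. Stepsizes of order $1/\delta$, or adapted to the delays, are known for unconstrained problems and for separable convex terms [3–5]. Larger steps are possible for convex problems under uniform sampling [6]. The method of [7] admits separable nonconvex sets, but solves nonconvex subproblems globally.

For coupling constraints, the feasible block methods of [8–11] are sequential. The closest asynchronous results we know, [12,13], preserve linear equalities, for which feasible increments can be added freely. Reddi et al. [12, Sec. 3.2] observe that their scheme can violate an additional convex constraint, and leave that case open. Theorem 1 below gives feasibility and a stationarity rate in that setting too. We know of no earlier feasible asynchronous block method with a complexity bound for (1).

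Several ingredients are borrowed. Increment updates appear in [12,14], and quadratic constraint surrogates in the moving balls method [15]. Working sets of $m+1$ blocks, and the decomposition behind them, come from [8,9,16]. Delay errors in the objective are summed as in [3,4]. The constant $\delta^\delta/(\delta+1)^{\delta+1}$ is the classical oscillation threshold for delay difference equations [17].

The new step is to show that, up to this threshold, the slack of every nonlinear constraint shrinks by at most a constant factor over $\delta$ iterations. This holds also in the incomplete views held by the cores. It yields feasibility, and it replaces continuity of the best response in the complexity proof.

Section 2 describes the algorithm and Section 3 states the complexity result. Section 4 shows its sharpness, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Algorithm

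Updates are numbered $k=0,1,\dots$; the cores need not know these numbers. Write $[k]=\{0,\dots,k-1\}$, which is empty for $k\le0$. Update $k$ produces an increment $s^k$ supported on a working set $S^k\in\mathcal S$. For a finite set $A$ of updates put

$$x(A)\triangleq x^0+\sum_{r\in A}s^r .$$

The $k$-th iterate is $x^k=x([k])$. The core performing update $k$ has seen only the updates in a set $V^k\subseteq[k]$, so it works with the *view* $\tilde x^k=x(V^k)$. It solves the strongly convex problem

$$
\hat x^k=\arg\min\Big\{\tilde f_{S^k}(z_{S^k};\tilde x^k)+\sum_{i\in S^k}g_i(z_i):\ z\in\mathcal K(\tilde x^k),\ z_i=\tilde x_i^k\ \text{for } i\notin S^k\Big\},\tag{2}
$$

where $\mathcal K(y)\triangleq\{z\in\mathcal X:\tilde c_j(z;y)\le0\text{ for all }j\}$. It then sets

$$
s^k=\gamma(\hat x^k-\tilde x^k),\qquad x^{k+1}=x^k+s^k.\tag{3}
$$

**Assumption B (On the objective surrogates).** For $S\in\mathcal S$ and $y\in\mathcal K$:

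- **(B1)** On $\mathcal X_S$, the function $\tilde f_S(\cdot;y)$ is $c_{\tilde f}$-strongly convex and has an $L_E$-Lipschitz gradient.
- **(B2)** $\nabla\tilde f_S(y_S;y)=\nabla_Sf(y)$.

**Assumption C (On the constraint surrogates).** For all $j$ and $y\in\mathcal K$:

- **(C1)** $\tilde c_j(z;y)$ depends only on $(z_{I_j},y_{I_j})$, and is convex and continuous in $z\in\mathcal X$.
- **(C2)** $\tilde c_j(z;y)\ge c_j(z)$ on $\mathcal X$, with equality at $z=y$.

The pairs $(S^k,V^k)$ form a stochastic process, and $\mathcal F^k$ is its history up to and including update $k$. As in [1], working sets and delays may depend on each other and on the past.

Call two updates *linked* if their working sets intersect, or if both meet the same $I_j$. Call a set $A$ of updates *closed* if

$$l\in A,\quad r\in V^l,\quad r\text{ linked to }l\quad\Longrightarrow\quad r\in A .$$

The sets $[k]$ are closed, and so are unions and intersections of closed sets.

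**Assumption D (On the schedule).** There are an integer $\delta\ge0$ and $p_{\min}>0$ such that, for all $k$:

- **(D1)** $[k-\delta]\subseteq V^k$.
- **(D2)** $\mathbb P(T\subseteq S^k\mid\mathcal F^{k-1})\ge p_{\min}$ for every $T\subseteq\mathcal N$ with $|T|\le m+1$.
- **(D3)** $V^k$ is closed.

Condition D3 says that a core that sees an update also sees the linked updates on which it was based. It holds in the following standard settings.

1. Consistent reads, $\tilde x^k=x^{k-d^k}$.
2. Replicated variables, with increments delivered in causal order [18]. Different cores may receive concurrent increments in different orders.
3. The inconsistent reads $\tilde x_i^k=x_i^{k-d_i^k}$ of [1], when $m=0$ and working sets are singletons. The block being updated may itself be outdated.

> **Algorithm 1.** Choose $x^0\in\mathcal K$ and $\gamma>0$. For $k=0,1,\dots$:
>
> (S.1) The pair $(S^k,V^k)$ is realized.
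>
> (S.2) Compute $\hat x^k$ from (2).
>
> (S.3) Add the increment (3).

The update in [1] is the average $x_i^k+\gamma(\hat x_i^k-x_i^k)$. When blocks are partitioned among the cores, the updated block satisfies $\tilde x_i^k=x_i^k$. Algorithm 1 then coincides with their method, AsyFLEXA.

With coupling constraints, both the increment form and the convention that an increment is seen entirely or not at all are needed. Take $f=-2x_1$ and $G=0$ on $[-3,3]^3$, with the constraint $x_1+x_2+x_3\le0$ and $x^0=0$. Use the surrogates of Section 4 and any $\gamma\in(0,1]$. The set $S^0=\{1,2\}$ gives $x^1=(\gamma,-\gamma,0)$. Averaging on $\{2,3\}$ from the view $x^0$ then violates the constraint by $\gamma^2$. So does an increment on $\{1,2\}$ computed from the partial view $(0,-\gamma,0)$.

## 3 Complexity

We distinguish two cases. The first contains the setting of [1], whose proof also uses A3 in the form above.

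**Case I (partitioned variables).** Here $m=0$, working sets are singletons, and each update sees all earlier updates of its own block. We put $\kappa=1$.

**Case II (shared variables, any $m$).** Each $\nabla c_j$ is $L_j$-Lipschitz on $\mathcal X$. There are $\mu_j\ge L_j$ and $\kappa\ge1$ such that, for $z\in\mathcal X$ and $y\in\mathcal K$,

$$
\frac{\mu_j}2\|(z-y)_{I_j}\|^2\le\tilde c_j(z;y)-c_j(y)-\nabla c_j(y)^T(z-y)\le\frac{\kappa\mu_j}2\|(z-y)_{I_j}\|^2.\tag{4}
$$

Condition (4) is a design choice. The linearization of $c_j$ plus $\frac{\mu_j}2\|(z-y)_{I_j}\|^2$ satisfies it with $\kappa=1$, and also satisfies Assumption C. Affine constraints are kept unchanged, with $L_j=\mu_j=0$. An affine equality is a pair of inequalities and need only be counted once in $m$.

Stationarity is measured as in [1], by

$$
M_F(x)=x-\arg\min_{y\in\mathcal K(x)}\Big\{\nabla f(x)^T(y-x)+G(y)+\tfrac12\|y-x\|^2\Big\}.\tag{5}
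$$

Let $K_\epsilon$ be the first $k$ with $\mathbb E\|M_F(x^k)\|^2\le\epsilon$. Define

$$\gamma_\delta\triangleq\frac{\delta^\delta}{(\delta+1)^{\delta+1}}\in\Big[\frac1{e(\delta+1)},\frac1{\delta+1}\Big],\qquad\gamma_0=1 .$$

**Theorem 1.** *Let Assumptions A–D hold, and let $\gamma>0$ satisfy*

$$
\beta\triangleq1-\gamma\big(\delta+\tfrac12\big)L_f/c_{\tilde f}>0.\tag{6}
$$

*Suppose that either Case I holds and $\gamma\le1$, or Case II holds and*

$$
\gamma\le\gamma_\delta,\qquad20\gamma(\delta+1)L_j\le\mu_j\quad\text{for all }j.\tag{7}
$$

*Put*

$$\Gamma\triangleq\frac{2c_{\tilde f}+4\max\{3,\kappa,L_E\}}{\beta\gamma}\,\big(F(x^0)-F^*\big).$$

*Then the following hold.*

*(a) On every sample path, Algorithm 1 is well defined and $x^k,\tilde x^k\in\mathcal K$ for all $k$.*

*(b) For every $\epsilon>0$,*

$$
\sum_{k=0}^\infty\mathbb E\|M_F(x^k)\|^2\le\frac\Gamma{p_{\min}},\qquad K_\epsilon\le\frac\Gamma{p_{\min}\,\epsilon}.\tag{8}
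$$

*(c) For $\epsilon>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\#\{k\ge0:\|M_F(x^k)\|^2>\epsilon\}\le\frac2{p_{\min}}\Big(\frac\Gamma\epsilon+(\delta+1)\ln\frac1\eta\Big).$$

*Proof.* See the Appendix.

**Remark 1.** Theorem 1 of [1] gives a bound of order $1/(p_{\min}\Delta\gamma\epsilon)$, where necessarily $\Delta\le1/N$. Its stepsize satisfies

$$\gamma\le\frac1{2+6NL_{\hat x}},\qquad\gamma\le\frac{c_{\tilde f}}{L_f(1+\delta\psi'/(2\Delta))},$$

where $L_{\hat x}$ is the Lipschitz constant of the best response and $\psi'>\delta$ for $\delta\ge1$. Every such stepsize is admissible in Case I. At equal stepsize, (8) removes the factor $1/\Delta$. With the larger stepsizes allowed here, the gain is at least of order $N^2(\delta+1)$, the other problem constants being fixed.

**Remark 2.** In Case II the result also provides approximate multipliers. The proof establishes (b) and (c) with $\|M_F\|^2$ replaced by the larger quantity $2\theta_{\mathcal N}$, where $-\theta_{\mathcal N}(x)$ is the value of the convex program (17) below. That program is feasible and has a coercive objective, so it has no duality gap. Hence $\theta_{\mathcal N}(x)<\epsilon$ gives $\lambda\ge0$ whose dual value exceeds $-\epsilon$.

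Let $\rho=1+\sum_j\lambda_j\mu_j$ and

$$r=x-\operatorname{prox}_{G+\iota_{\mathcal X}}\Big(x-\nabla f(x)-\sum_j\lambda_j\nabla c_j(x)\Big),$$

where $\iota_{\mathcal X}$ is the indicator function of $\mathcal X$. Evaluating the Lagrangian at $d=-r/\rho$ gives

$$\sum_j\lambda_j|c_j(x)|+\frac{\|r\|^2}{2\rho}<\epsilon .$$

This is an approximate Fritz John condition at a feasible point. It is an approximate KKT condition when the multipliers are bounded.

**Corollary 1.** *Let Assumptions A–D hold in Case I, or in Case II with $\mu_j\ge20L_j$. Take $\gamma=\min\{\gamma_\delta,\ c_{\tilde f}/((2\delta+1)L_f)\}$. Then*

$$K_\epsilon\le C\,\frac{(\delta+1)(F(x^0)-F^*)}{p_{\min}\,\epsilon},$$

*where $C$ depends only on $c_{\tilde f},L_f,L_E,\kappa$. For $m=0$ and uniformly selected single blocks, $K_\epsilon=O(N(\delta+1)/\epsilon)$.*

*Proof.* The conditions of Theorem 1 hold with $\beta\ge1/2$, and $1/\gamma\le(\delta+1)\max\{e,2L_f/c_{\tilde f}\}$. ∎

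The corresponding corollary of [1] gives $O(N^3/\epsilon)$ for $\delta=0$.

With coupling constraints, uniformly selected working sets of size $b\ge m+1$ have $p_{\min}=\binom b{m+1}/\binom N{m+1}$. Small working sets are therefore attractive only for small $m$. The choice $S^k=\mathcal N$ gives $p_{\min}=1$ for any number of constraints.

## 4 Worst-Case Examples

In this section $G=0$, blocks are scalar, constraints are affine and kept unchanged, and

$$\tilde f_S(z_S;y)=\nabla_Sf(y)^T(z_S-y_S)+\tfrac12\|z_S-y_S\|^2 .$$

All instances have $c_{\tilde f}=L_E=\kappa=1$ and $L_f\le\sqrt3$.

**Theorem 2.** *Fix $\delta\ge0$.*

*(a) There is an instance of Case II, satisfying A–D, on which every $\gamma>\gamma_\delta$ produces an infeasible iterate.*

*(b) For every $p_{\min}\in(0,1/4]$ there is an instance of Case I, satisfying A–D, on which $\mathbb E\|M_F(x^k)\|^2$ is unbounded for every $\gamma>8/(\delta+3)$.*

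*(c) Let $N\ge m+1$ and $H\ge8\epsilon>0$. There is a linear program with $m$ coupling constraints and $F(x^0)-F^*=H$ with the following property. For every schedule and stepsize allowed by Theorem 1 such that $\mathbb P(\{1,\dots,m+1\}\subseteq S^k)=p_{\min}$ for all $k$,*

$$K_\epsilon\ge\frac H{16\,\gamma\,p_{\min}\,\epsilon}.$$

*Proof.* See the Appendix.

By (a), the constant $\gamma_\delta$ in (7) cannot be increased. By (a) and (b), a stepsize that is safe on the whole class is $O(1/(\delta+1))$ in either case. Part (c) then matches Corollary 1 jointly in $\delta$, $p_{\min}$, $\epsilon$ and the initial gap. These lower bounds concern Algorithm 1 with a fixed stepsize, and not all asynchronous methods.

## 5 Conclusions

Asynchronous inner approximation does not need exclusive ownership of variables, or separable constraints, to remain feasible. Increment updates and sufficiently curved constraint surrogates give exact feasibility and a complexity bound that is tight for the method, without a constraint qualification. Open questions include the treatment of partially visible increments, and whether adaptive working sets can reduce the cost of many coupling constraints under delays.

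## References

1. L. Cannelli, F. Facchinei, V. Kungurtsev, G. Scutari. Asynchronous parallel algorithms for nonconvex big-data optimization. Part II: Complexity and numerical results. arXiv:1701.04900, 2017.
2. L. Cannelli, F. Facchinei, V. Kungurtsev, G. Scutari. Asynchronous parallel algorithms for nonconvex optimization. *Math. Program.* 184:121–154, 2020.
3. D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.
4. T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.
5. X. Wu, S. Magnússon, H. R. Feyzmahdavian, M. Johansson. Delay-adaptive step-sizes for asynchronous learning. arXiv:2202.08550, 2022.
6. Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.
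7. D. Davis, B. Edmunds, M. Udell. The sound of APALM clapping: faster nonsmooth nonconvex optimization with stochastic asynchronous PALM. arXiv:1606.02338, 2016.
8. P. Tseng, S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.* 140:513–535, 2009.
9. I. Necoara, A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Comput. Optim. Appl.* 57:307–337, 2014.
10. A. Patrascu, I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. arXiv:1305.4027, 2013.
11. Z. Yuan, G. Yuan, L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.
12. S. Reddi, A. Hefny, C. Downey, A. Dubey, S. Sra. Large-scale randomized-coordinate descent methods with non-separable linear constraints. arXiv:1409.2617, 2014.
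13. M. Doostmohammadian et al. Distributed delay-tolerant strategies for equality-constraint sum-preserving resource allocation. arXiv:2310.18225, 2023.
14. Z. Peng, Y. Xu, M. Yan, W. Yin. ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.* 38:A2851–A2879, 2016.
15. A. Auslender, R. Shefi, M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.* 20:3232–3259, 2010.
16. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, Univ. of North Carolina Press, 1969.
17. L. H. Erbe, B. G. Zhang. Oscillation of discrete analogues of delay equations. *Differential Integral Equations* 2:300–309, 1989.
18. L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Commun. ACM* 21:558–565, 1978.

## 6 Appendix

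### 6.1 Preliminaries

Throughout this subsection a sample path is fixed. Terms with negative indices are zero unless stated otherwise.

**1. Epigraph variables.** Let

$$\mathcal E_i=\{(x_i,u):x_i\in\mathcal X_i,\ u\ge g_i(x_i)\},\qquad\hat w_i^r=(\hat x_i^r,g_i(\hat x_i^r))\in\mathcal E_i .$$

The set $\mathcal E_i$ is closed and convex. For the analysis only, we extend (3) to these pairs by the recursive definition

$$w_i(A)\triangleq(x_i^0,g_i(x_i^0))+\gamma\sum_{r\in A:\ i\in S^r}\big(\hat w_i^r-w_i(V^r)\big).$$

The first component of $w_i(A)$ is $x_i(A)$. We denote the second by $u_i(A)$.

**2. A scalar delay inequality.** In the next lemma, $a_l$ represents a slack and $R_l$ a reserve that update $l$ leaves unused.

**Lemma 1.** *Let $0<\gamma\le\gamma_\delta$, $a_0\ge0$, $R_l\ge0$ and $E_l=\frac1{15(\delta+1)}\sum_{r=l-\delta}^{l-1}R_r$. Suppose that for every $l\ge0$ there is $J_l\subseteq[l]\setminus[l-\delta]$ with*

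$$
a_l-a_{l+1}\le\gamma\Big(a_l+\sum_{r\in J_l}(a_r-a_{r+1})\Big)_+-R_l+E_l.\tag{9}
$$

*Then, for all $k\ge0$,*

$$
a_k\ge0,\qquad a_{k+\delta}\ge\frac16\Big(a_k+\sum_{r=k}^{k+\delta-1}R_r\Big).\tag{10}
$$

*Proof.* For $\delta=0$ this follows directly from $\gamma\le1$. Let $\delta\ge1$ and $q=\delta/(\delta+1)$, so that $\gamma\le(1-q)q^\delta$ and $q^\delta\ge1/e$.

Define $X_0=1$ and $X_{t+1}=X_t-\gamma X_{t-\delta}$ for $t\ge0$. Then $X_0=\dots=X_\delta=1$ and

$$
X_{t+1}\ge qX_t>0\qquad(t\ge0).\tag{11}
$$

Indeed, if (11) holds before $t$, then $\gamma X_{t-\delta}\le\gamma q^{-\delta}X_t\le(1-q)X_t$.

For $l\ge0$ define recursively

$$b_l=a_l+\sum_{r=l-\delta}^{l-1}U_r,\qquad U_l=\gamma b_l+E_l,\qquad P_l=U_l-(a_l-a_{l+1}),$$

and set $P_{-1}=a_0$. For $l\ge-1$ these definitions give

$$b_{l+1}=b_l+P_l-U_{l-\delta}=b_l-\gamma b_{l-\delta}+P_l-E_{l-\delta}.$$

The second form yields $b_l=\sum_{r=-1}^{l-1}X_{l-1-r}(P_r-E_{r-\delta})$. Summing the first form over $\delta$ consecutive indices yields $a_l=b_{l+\delta}-\sum_{r=l}^{l+\delta-1}P_r$. Since $X_0=\dots=X_\delta=1$, we obtain the identity

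$$
a_l=\bar a_l-\sum_{r=0}^{l-1}X_{l-1-r}E_r,\qquad\bar a_l\triangleq\sum_{r=-1}^{l-1}X_{l+\delta-1-r}P_r.\tag{12}
$$

We prove by induction that $U_l\ge0$ and $P_l\ge R_l$. Assume this at the indices $0,\dots,l-1$. For $t<r\le\min\{t+\delta,l-1\}$, (11) gives

$$X_{l-1-r}\le q^{-2\delta}X_{l+\delta-1-t}\le e^2X_{l+\delta-1-t}.$$

Each $R_t$ enters at most $\delta$ of the $E_r$. Therefore

$$0\le\sum_{r=0}^{l-1}X_{l-1-r}E_r\le\frac{e^2}{15}\sum_{t=0}^{l-1}X_{l+\delta-1-t}R_t\le\frac12\bar a_l .$$

By (12), $0\le\bar a_l/2\le a_l\le\bar a_l$, so $b_l\ge0$ and $U_l\ge0$. For $0\le r<l$ we have $a_r-a_{r+1}\le U_r$ and $U_r\ge0$. The positive part in (9) is thus at most $b_l$. This gives $P_l\ge R_l$ and completes the induction.

Finally, (11) and $X_\delta=1$ imply $\bar a_{l+1}\ge q\bar a_l+R_l$. Hence

$$a_{k+\delta}\ge\tfrac12\bar a_{k+\delta}\ge\tfrac12q^\delta\Big(a_k+\sum_{r=k}^{k+\delta-1}R_r\Big),$$

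and (10) follows from $2e<6$. ∎

**3. Feasibility and persistence of slack.**

**Proposition 1.** *Under the hypotheses of Theorem 1, all updates are well defined. Every finite closed set $A$ satisfies $x(A)\in\mathcal K$ and $w_i(A)\in\mathcal E_i$ for all $i$. In Case II, moreover, for every $k$,*

$$
\ell\big(w_i(V^{k+\delta})\big)\ge\tfrac16\,\ell\big(w_i([k])\big)\tag{13}
$$

*for each affine function $\ell$ that is nonnegative on $\mathcal E_i$, and, for each $j$,*

$$
-c_j(\tilde x^{k+\delta})\ge\tfrac16\Big(-c_j(x^k)+L_j\|(\tilde x^{k+\delta}-x^k)_{I_j}\|^2\Big).\tag{14}
$$

*Proof.* If $\tilde x^l\in\mathcal K$, then $\tilde x^l$ is feasible in (2), which therefore has a unique solution. Suppose this holds for all $l<n$, and let $A\subseteq[n]$ be closed. We prove the two membership claims for $A$. Taking $A=V^n$ then advances the induction on $n$.

*Case I.* Together with an update of block $i$, the set $A$ contains all earlier updates of that block. Thus $w_i(A)=w_i([r])$ for some $r\le n$. If $S^l=\{i\}$, then

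$$w_i([l+1])=(1-\gamma)w_i([l])+\gamma\hat w_i^l,$$

so these pairs stay in $\mathcal E_i$. Both $x_i^l$ and $\hat x_i^l$ satisfy the convex surrogate constraints of block $i$. By C2, their convex combination satisfies its original constraints. As $\mathcal K$ is a product, $x(A)\in\mathcal K$.

*Case II, convex part.* Write $A_l=A\cap[l]$. Fix $i$ and an affine $\ell\ge0$ on $\mathcal E_i$, and put $a_l=\ell(w_i(A_l))$. If $l\notin A$ or $i\notin S^l$, then $a_{l+1}=a_l$.

Otherwise, closedness gives $w_i(V^l)=w_i(V^l\cap A)$. Put $J_l=A_l\setminus V^l$, which lies in $[l]\setminus[l-\delta]$ by D1. Then

$$a_l-a_{l+1}=\gamma\big(\ell(w_i(V^l))-\ell(\hat w_i^l)\big)\le\gamma\,\ell(w_i(V^l\cap A))=\gamma\Big(a_l+\sum_{r\in J_l}(a_r-a_{r+1})\Big).$$

Lemma 1 with $R=0$ gives $\ell(w_i(A))\ge0$. A closed convex set is the intersection of the half-spaces containing it, so $w_i(A)\in\mathcal E_i$. In particular, $x(A')\in\mathcal X$ for every closed $A'\subseteq[n]$. This justifies the uses of Lipschitz continuity below.

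*Case II, functional constraints.* Fix $j$ and omit it from $c_j,L_j,\mu_j,I_j$. Put

$$a_l=-c(x(A_l)),\qquad\sigma_l=\begin{cases}\|s_I^l\|,&l\in A,\\0,&l\notin A,\end{cases}\qquad Q_l=\sum_{r=l-\delta}^{l-1}\sigma_r^2 .$$

We verify (9) with $R_l=9L(\delta+1)\sigma_l^2$, for which $E_l=\frac35LQ_l$. If $l\notin A$ or $S^l\cap I=\emptyset$, then $a_{l+1}=a_l$ and $R_l=0$, so (9) holds.

Otherwise, let $W=V^l\cap A$ and $J_l=A_l\setminus W$. The set $W$ is closed. Since $A$ is closed, $x(W)$ and $\tilde x^l$ agree on $I$. The inequality $\tilde c(\hat x^l;\tilde x^l)\le0$ and (4) therefore give

$$\nabla c(x(W))^Ts^l\le-\gamma c(x(W))-\frac\mu{2\gamma}\sigma_l^2 .$$

By the descent lemma and Young's inequality,

$$
\begin{aligned}
a_l-a_{l+1}&\le\nabla c(x(W))^Ts^l+L\sigma_l\sum_{r\in J_l}\sigma_r+\frac L2\sigma_l^2\\
&\le-\gamma c(x(W))-\Big(\frac\mu{2\gamma}-\frac{L(\delta+1)}2\Big)\sigma_l^2+\frac L2Q_l .
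\end{aligned}\tag{15}
$$

To estimate the perceived slack $-c(x(W))$, add the missed increments in increasing order:

$$c(x(A_l))-c(x(W))=\sum_{r\in J_l}\big[c(x(W\cup A_r)+s^r)-c(x(W\cup A_r))\big].$$

Compare the $r$-th term with $a_r-a_{r+1}=c(x(A_r)+s^r)-c(x(A_r))$. All four points correspond to closed sets, so they lie in $\mathcal X$. Integrating $\nabla c$ along the two parallel segments shows that the two expressions differ by at most $L\sigma_r\sum_{t\in W,\,t>r}\sigma_t$.

The sets $J_l$ and $W\setminus[l-\delta]$ are disjoint subsets of $[l]\setminus[l-\delta]$. The errors therefore sum to at most $\frac L4(\sum_{r=l-\delta}^{l-1}\sigma_r)^2\le\frac{L\delta}4Q_l$. Hence

$$
-c(x(W))\le a_l+\sum_{r\in J_l}(a_r-a_{r+1})+\frac{L\delta}4Q_l.\tag{16}
$$

By (7), $\frac\mu{2\gamma}-\frac{L(\delta+1)}2\ge9L(\delta+1)$. Also $\gamma\delta\le1/e$, so $\frac12+\frac{\gamma\delta}4\le\frac35$. Substituting (16) into (15) proves (9), and Lemma 1 gives $c(x(A))\le0$. The induction is complete.

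Finally, take $A=V^{k+\delta}$. By D1, $A_k=[k]$ and $A_{k+\delta}=A$. The second inequality of (10), applied to the two sequences above, gives (13) and (14). For (14) we also use

$$\|(\tilde x^{k+\delta}-x^k)_I\|^2\le\delta\sum_{r=k}^{k+\delta-1}\sigma_r^2 .\qquad∎$$

**4. Model decrease on a working set.** Let $x\in\mathcal K$. In Case I put $\mathcal B(x)=\mathcal K(x)$. In Case II put

$$\mathcal B(x)=\Big\{x+d\in\mathcal X:\ c_j(x)+\nabla c_j(x)^Td+\frac{\mu_j}2\|d_{I_j}\|^2\le0\ \text{for all }j\Big\}.$$

In both cases $\mathcal K(x)\subseteq\mathcal B(x)$. Define

$$\psi_i(d_i)=\nabla_if(x)^Td_i+g_i(x_i+d_i)-g_i(x_i)+\tfrac12\|d_i\|^2,$$

$$
\theta_S(x)\triangleq-\min\Big\{\sum_i\psi_i(d_i):\ x+d\in\mathcal B(x),\ d_i=0\text{ for }i\notin S\Big\}.\tag{17}
$$

Clearly $0\le\theta_S\le\theta_{\mathcal N}$. Strong convexity of (5) and the inclusion above give $\|M_F(x)\|^2\le2\theta_{\mathcal N}(x)$.

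The next lemma adapts the elementary-vector argument of [8,9,16].

**Lemma 2.** *If a random set $S$ contains each $T$ with $|T|\le m+1$ with probability at least $p$, then $\mathbb E\,\theta_S(x)\ge p\,\theta_{\mathcal N}(x)$.*

*Proof.* Let $d$ attain $\theta_{\mathcal N}(x)$. Consider the cone of nonnegative vectors $(\tau_0,\dots,\tau_N)$ such that

$$\tau_0c_j(x)+\sum_{i\in I_j}\tau_i\Big(\nabla_ic_j(x)^Td_i+\frac{\mu_j}2\|d_i\|^2\Big)\le0\quad\text{for every coupling }j .$$

This pointed polyhedral cone contains the all-ones vector. Write that vector as a finite sum $\sum_t\tau^t$ of vectors on extreme rays. An extreme ray has $N$ linearly independent active constraints, of which at most $m$ are coupling rows. (The two rows of an affine equality are dependent.) Thus each $\tau^t$ has at most $m+1$ nonzero entries.

Put $T_t=\{i\in\mathcal N:\tau_i^t>0\}$ and $\omega_t=-\sum_i\tau_i^t\psi_i(d_i)$, so that $\sum_t\omega_t=\theta_{\mathcal N}(x)$. Given $S$, let $\tau$ be the sum of those $\tau^t$ with $T_t\subseteq S$ and $\omega_t>0$. It lies in the cone and has entries in $[0,1]$.

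The direction $(\tau_id_i)_i$ is feasible in (17). The sets $\mathcal X_i$ and the local constraints are respected by convexity. The coupling constraints hold because $\tau_i^2\le\tau_i$ and $c_j(x)\le\tau_0c_j(x)$. Since $\psi_i(\tau_id_i)\le\tau_i\psi_i(d_i)$,

$$\theta_S(x)\ge\sum_{t:\,T_t\subseteq S}(\omega_t)_+ .$$

Taking expectations proves the lemma. ∎

### 6.2 Proof of Theorem 1

Part (a) is contained in Proposition 1.

**Step 1: total decrease.** Define

$$\Theta_k=-\nabla f(\tilde x^k)^T(\hat x^k-\tilde x^k)-\sum_{i\in S^k}\big(g_i(\hat x_i^k)-u_i(V^k)\big).$$

Test the optimality condition of (2) at $\tilde x^k$. Together with Assumption B and $u_i(V^k)\ge g_i(\tilde x_i^k)$, this gives

$$\Theta_k\ge c_{\tilde f}\|\hat x^k-\tilde x^k\|^2=c_{\tilde f}\|s^k\|^2/\gamma^2 .$$

Let $\Phi_k=f(x^k)+\sum_iu_i([k])$. Then $\Phi_0=F(x^0)$, and $\Phi_k\ge F(x^k)\ge F^*$ by Proposition 1. By A3 and D1,

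$$\Phi_{k+1}-\Phi_k\le-\gamma\Theta_k+\frac{L_f}2\|s^k\|^2+L_f\|s^k\|\sum_{r=k-\delta}^{k-1}\|s^r\| .$$

Summed over $k<n$, the last two terms are at most

$$L_f\big(\delta+\tfrac12\big)\sum_{k<n}\|s^k\|^2\le(1-\beta)\gamma\sum_{k<n}\Theta_k .$$

Letting $n\to\infty$, we obtain

$$
\sum_{k=0}^\infty\Theta_k\le\frac{F(x^0)-F^*}{\beta\gamma}.\tag{18}
$$

**Step 2: transfer of a direction to a view.** Set $\nu=0$ in Case I and $\nu=\delta$ in Case II. Let $\alpha=1/(2\max\{3,\kappa,L_E\})$. Fix $k$ and write

$$l=k+\nu,\qquad x=x^k,\qquad y=\tilde x^l,\qquad S=S^l .$$

Let $d$ attain $\theta_S(x)$, and put $z=y+\alpha d$. We claim that

$$
z\in\mathcal K(y),\qquad g_i(z_i)\le u_i(V^l)+\alpha\big(g_i(x_i+d_i)-g_i(x_i)\big)\quad(i\in S).\tag{19}
$$

In Case I, $y_i=x_i$ for the single $i\in S$. The claim then follows from convexity, $y\in\mathcal K$ and $u_i(V^l)\ge g_i(x_i)$.

In Case II, let $w'=(x_i+d_i,g_i(x_i+d_i))\in\mathcal E_i$. For any affine $\ell\ge0$ on $\mathcal E_i$, (13) and $\alpha\le1/6$ give

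$$\ell\big(w_i(V^l)+\alpha(w'-w_i([k]))\big)=\ell(w_i(V^l))+\alpha\ell(w')-\alpha\ell(w_i([k]))\ge0 .$$

The argument of $\ell$ on the left therefore belongs to $\mathcal E_i$. Since $u_i([k])\ge g_i(x_i)$, this proves $z_i\in\mathcal X_i$ and the inequality in (19).

Next fix $j$, and write $\|v\|_j=\|v_{I_j}\|$. By (4), $\kappa\alpha\le1/2$, Young's inequality and $L_j\le\mu_j$,

$$
\begin{aligned}
\tilde c_j(z;y)&\le c_j(y)+\alpha\Big(\nabla c_j(y)^Td+\frac{\mu_j}4\|d\|_j^2\Big)\\
&\le c_j(y)+\alpha\Big(\nabla c_j(x)^Td+\frac{\mu_j}2\|d\|_j^2+L_j\|y-x\|_j^2\Big)\\
&\le c_j(y)+\alpha\big(-c_j(x)+L_j\|y-x\|_j^2\big)\le0 .
\end{aligned}
$$

The last line uses $x+d\in\mathcal B(x)$ and (14). This proves (19).

Thus $z$ is feasible in the subproblem of update $l$. Comparing it with $\hat x^l$ and using Assumption B,

$$\nabla f(y)^T(\hat x^l-y)+\sum_{i\in S}g_i(\hat x_i^l)\le\alpha\nabla f(y)^Td+\frac{L_E\alpha^2}2\|d\|^2+\sum_{i\in S}g_i(z_i).$$

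Now (19), $L_E\alpha\le1/2$ and A3 yield

$$
\frac{\Theta_l}\alpha\ge\theta_S(x)+\frac14\|d\|^2-L_f\|y-x\|\|d\|\ge\theta_S(x)-L_f^2\|y-x\|^2.\tag{20}
$$

**Step 3: summation.** The points $\tilde x^{k+\nu}$ and $x^k$ differ only by increments from a window of $\delta$ indices. This window is $[k]\setminus[k-\delta]$ in Case I and $[k+\delta]\setminus[k]$ in Case II. Since $\gamma\delta L_f\le c_{\tilde f}$ by (6),

$$L_f^2\sum_k\|\tilde x^{k+\nu}-x^k\|^2\le L_f^2\delta^2\sum_k\|s^k\|^2\le c_{\tilde f}\sum_k\Theta_k .$$

Combining this with (18) and (20), we have on every sample path

$$
\sum_{k=0}^\infty\theta_{S^{k+\nu}}(x^k)\le\big(\alpha^{-1}+c_{\tilde f}\big)\sum_k\Theta_k\le\frac\Gamma2.\tag{21}
$$

The iterate $x^k$ is $\mathcal F^{k-1}$-measurable. By D2 and the tower property, $\mathbb P(T\subseteq S^{k+\nu}\mid\mathcal F^{k-1})\ge p_{\min}$ whenever $|T|\le m+1$. Lemma 2 therefore gives

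$$
\mathbb E\big[\theta_{S^{k+\nu}}(x^k)\mid\mathcal F^{k-1}\big]\ge p_{\min}\theta_{\mathcal N}(x^k)\ge\frac{p_{\min}}2\|M_F(x^k)\|^2.\tag{22}
$$

Taking expectations in (21) proves the first bound in (8). The second follows because each term with $k<K_\epsilon$ exceeds $\epsilon$.

**Step 4: the probability bound.** Let $\chi_k$ be the indicator of $\{2\theta_{\mathcal N}(x^k)>\epsilon\}$. The count in (c) is at most $\sum_k\chi_k$. Put $Y_k=\theta_{S^{k+\nu}}(x^k)/\theta_{\mathcal N}(x^k)$ if $\chi_k=1$, and $Y_k=0$ otherwise. By (21) and (22),

$$0\le Y_k\le1,\qquad\sum_kY_k\le\Gamma/\epsilon,\qquad\mathbb E[Y_k\mid\mathcal F^{k-1}]\ge p_{\min}\chi_k .$$

Let $Z_k=p_{\min}\chi_k/2-Y_k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{Z_k}\mid\mathcal F^{k-1}]\le1$.

The variable $Z_k$ is $\mathcal F^{k+\delta}$-measurable. Successive conditioning thus gives $\mathbb E\exp(\sum Z_k)\le1$ when $k<n$ ranges over one residue class modulo $\delta+1$. Average over the classes, use convexity of the exponential, and insert the bound on $\sum Y_k$. By monotone convergence,

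$$\mathbb E\exp\left(\frac{\frac{p_{\min}}2\sum_{k\ge0}\chi_k-\Gamma/\epsilon}{\delta+1}\right)\le1 .$$

Markov's inequality proves (c). ∎

### 6.3 Proof of Theorem 2

**(a)** Take $N=1$, $\mathcal X=[0,1]$, $f(x)=x$, $x^0=1$, $S^k=\{1\}$ and $V^k=[k-\delta]$. While the iterates are feasible, $\hat x^k=0$ and

$$x^{k+1}=x^k-\gamma x^{\max\{k-\delta,0\}}.$$

For $\delta=0$ and $\gamma>1$ we get $x^1<0$. For $\delta\ge1$ we recall the classical oscillation argument (cf. [17]).

Suppose all iterates are feasible. The first zero iterate would be followed by a negative one, so all are positive. The ratios $r_k=x^{k+1}/x^k\in(0,1)$ satisfy

$$\gamma=(1-r_k)\,r_{k-1}\cdots r_{k-\delta}\qquad(k\ge\delta).$$

Passing to a subsequence along which $r_k\to r\triangleq\limsup_kr_k$ gives $\gamma\le(1-r)r^\delta\le\gamma_\delta$.

**(b)** Take $\mathcal X=\mathbb R^4$, $f=\frac12(x_1+x_2+x_3)^2$ and $x^0=(1,1,1,0)$. Select blocks independently: block 4 with probability $p_{\min}$, and each other block with probability $(1-p_{\min})/3$. Update $k$ reads its own block from $x^k$ and the others from $x^{\max\{k-\delta,0\}}$.

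Put $y_k=\frac13\mathbb E(x_1^k+x_2^k+x_3^k)$, with $y_k=1$ for $k\le0$. Then

$$y_{k+1}=(1-a)y_k-2ay_{k-\delta},\qquad a=\frac{\gamma(1-p_{\min})}3>\frac2{\delta+3}.$$

The characteristic polynomial is $P(z)=z^{\delta+1}-(1-a)z^\delta+2a$, and $P(1)=3a\ne0$. If all its roots $z_r$ lay in the closed unit disc, we would have

$$\frac{1+a\delta}{3a}=\frac{P'(1)}{P(1)}=\sum_r\operatorname{Re}\frac1{1-z_r}\ge\frac{\delta+1}2,$$

which means $a(\delta+3)\le2$. So there is a root $z$ with $|z|>1$.

The quantity $\zeta_k=y_k-2a\sum_{t=1}^\delta z^{t-\delta-1}y_{k-t}$ satisfies $\zeta_{k+1}=z\zeta_k$ and $\zeta_0=-3a/(z-1)\ne0$. Hence $y_k$ is unbounded, and so is $\mathbb E\|M_F(x^k)\|^2\ge27y_k^2$.

**(c)** Put $h=2\sqrt{\epsilon/(m+1)}$, $D=hH/(4\epsilon)\ge2h$ and $T=\{1,\dots,m+1\}$. Starting from $x^0=0$, minimize

$$f(x)=(m+1)h\,(x_{m+1}-2x_1)\quad\text{over}\quad x\in[0,D]^N,\quad x_1\le x_2\le\dots\le x_{m+1}.$$

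The optimal value is $-(m+1)hD=-H$.

Consider a view whose coordinates in $T$ all equal $\xi$. A feasible displacement $v$ has $v_1\le\dots\le v_{m+1}$.

- If $T\not\subseteq S^k$, one of these entries is zero. Then $v_1\le0\le v_{m+1}$, and the optimal displacement is $v=0$.
- If $T\subseteq S^k$, replacing $v_T$ by its mean preserves feasibility and increases neither $v_{m+1}-2v_1$ nor $\|v\|$. The optimal displacement is therefore $\min\{h,D-\xi\}$ on $T$ and zero elsewhere.

By induction, all views and iterates are constant on $T$. The common value $\xi_k$ at $x^k$ is nonnegative and satisfies $\mathbb E\xi_k\le\gamma hp_{\min}k$. The second computation also shows that $\|M_F(x^k)\|^2=(m+1)h^2=4\epsilon$ whenever $\xi_k\le D/2$.

For

$$k\le\frac D{4\gamma hp_{\min}}=\frac H{16\gamma p_{\min}\epsilon},$$

Markov's inequality gives $\mathbb P(\xi_k\le D/2)\ge1/2$. Hence $\mathbb E\|M_F(x^k)\|^2\ge2\epsilon$ for all such $k$, which proves the bound. ∎
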